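# Skinny Gibbs versus the Exact Posterior: A Threshold for the Spike Variance in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the Skinny Gibbs sampler of Narisetty, Shen and He agrees, at stationarity, with the Gaussian spike and slab posterior from which it is derived. We consider shrinking and diffusing priors and bounded designs with a sparse eigenvalue condition. The dimension $p$ is at least a power of $n$, models have size at most $m\ll\sqrt{n/\log p}$, and signals are at least $b$, where $\sqrt{\log p/n}\ll b\le1$. The answer depends on how the total spike variance $p\tau_0^2$ compares with
$$\rho_*=\min\left\{\sqrt{\frac{\log p}{n}},\ \frac{mb^2}{\log p}\right\}.$$
If $p\tau_0^2\gg\rho_*$, we construct designs on which the probability of the true model tends to one under Skinny Gibbs and to zero under the exact posterior. If $p\tau_0^2\ll\rho_*$ and $m^2\log^3p=O(n)$, both probabilities tend to one for every design in the class. With the customary choice $\tau_0^2=1/n$, the exact posterior fails even on some orthogonal $\pm1$ designs with $\sqrt{n\log n}\ll p\ll n$.

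*Keywords:* Variable Selection; Continuous Spike and Slab Prior; Strong Selection Consistency; Skinny Gibbs; Logistic Regression

## 1 Introduction

A common device in Bayesian variable selection is to give inactive coefficients a normal prior with a small variance $\tau_0^2$ instead of a point mass (George and McCulloch 1993). In linear regression, Narisetty and He (2014) showed that suitably scaled priors of this kind have strong selection consistency: the posterior probability of the true model tends to one.

For logistic regression, Narisetty, Shen and He (2019), hereafter NSH, modified the Gibbs sampler to avoid large matrix operations. Their algorithm, Skinny Gibbs, has a different stationary distribution, and they proved strong selection consistency for that distribution. The original posterior can be sampled by the methods of Bhattacharya et al. (2016) and Biswas et al. (2022), and the latter treat Skinny Gibbs as a biased approximation to it.

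A natural strengthening of the theorem of NSH would say that the two distributions on models merge, so that Skinny Gibbs computes the intended posterior. We show that this is false under their conditions, and that the exact posterior is the one that fails. Under the conditions of Section 3, our contributions are as follows.

- Whenever $p\tau_0^2\gg\rho_*$, there is a well-conditioned design with at most three active covariates on which the two distributions are asymptotically singular (Theorem 3.5).
- If $p\tau_0^2\ll\rho_*$ and $m^2\log^3p=O(n)$, the exact posterior is strongly consistent (Theorem 3.6). In this range of dimensions the order of the threshold is therefore sharp.
- The failure occurs on replicated factorial designs (Proposition 4.1). It also occurs when many pure noise covariates are appended to a fixed symmetric design, because the spike then turns the logistic link into a probit link (Theorem 4.2).

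Section 2 describes the two distributions, Section 3 states the threshold, and Section 4 gives the two examples. Section 5 concludes. All proofs are in the supplementary materials that follow.

## 2 Two posteriors from one prior

We observe independent binary responses with $P(y_i=1)=F(x_i\beta_0)$. Here $x_i$ is the $i$th row of an $n\times p$ matrix $X$, $F=\psi'$, and $\psi(a)=\log(1+e^a)$. The log-likelihood is $\ell(\beta)=\sum_i\{y_ix_i\beta-\psi(x_i\beta)\}$. A model is a set $k\subset\{1,\dots,p\}$, and the true model $t$ is the support of $\beta_0$.

### 2.1 Prior specification

Each index belongs to $k$ independently with probability $q$, subject to $|k|\le m$. Given $k$, the coefficients are independent centered normals, with variance $\tau_1^2$ on $k$ and $\tau_0^2$ off $k$. Put
$$\tau^2=\tau_1^2-\tau_0^2,\qquad \rho=p\tau_0^2 .$$
Then $\beta=\gamma+\xi$, where $\gamma\sim N(0,\tau^2I_k)$ is supported on $k$ and $\xi\sim N(0,\tau_0^2I_p)$ is independent of $\gamma$. The exact posterior is
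$$\Pi(k)\propto\Big(\frac q{1-q}\Big)^{|k|}M(k),\qquad M(k)=\mathbb E_{\gamma,\xi}\,e^{\ell(\gamma+\xi)},\qquad |k|\le m. \tag{1}$$
Every model thus contains a random effect $X\xi$. For standardized columns, its coordinates have average variance $\rho$.

### 2.2 Skinny Gibbs posterior

Theorem 3.1 of NSH gives the stationary law of Skinny Gibbs. With its latent variables integrated out, the density of $(k,\beta)$ is proportional to
$$\Big\{\frac{q\tau_0}{(1-q)\tau_1}\Big\}^{|k|}\exp\Big\{\ell(\beta_k)-\frac{\|\beta_k\|^2}{2\tau_1^2}-\frac{(n+\tau_0^{-2})\|\beta_{k^c}\|^2}{2}\Big\},$$
where $\beta_k$ is $\beta$ with the coordinates outside $k$ set to zero. Integrating over $\beta$ gives
$$\Pi_S(k)\propto\Big(\frac{q\sqrt{1+n\tau_0^2}}{1-q}\Big)^{|k|}\,\mathbb E_{\gamma\sim N(0,\tau_1^2I_k)}\,e^{\ell(\gamma)},\qquad |k|\le m. \tag{2}$$
This is a posterior with a point mass spike. The Gaussian spike plays the role of a pseudo-prior in the sense of Carlin and Chib (1995), and the random effect is absent.

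## 3 Theoretical results

**Notations:** Write $L=\log p$, $w_i=\psi''(x_i\beta_0)$ and $W=\mathrm{Diag}(w_i)$. The submatrix of $X$ with columns in $k$ is $X_k$. Quantities not described as fixed may depend on $n$. We write $a\ll a'$ for $a=o(a')$, and $a\asymp a'$ when the ratio is bounded above and away from zero.

**Condition 3.1** (On Dimensions). $\log n=O(L)$, $m\ge3$ and $m^2L=o(n)$.

**Condition 3.2** (On the Design). The columns of $X$ have mean zero and squared norm $n$. For fixed $C,\lambda>0$, we have $|x_{ij}|\le C$, and $\lambda_{\min}(X_k'WX_k/n)\ge\lambda$ whenever $|k|\le3m$.

**Condition 3.3** (On the Signal). $1\le|t|\le m$ and $\min_{j\in t}|\beta_{0j}|\ge b$, where $\sqrt{L/n}\ll b\le1$.

**Condition 3.4** (On the Prior). For a fixed $\delta>0$,
$$0<n\tau_0^2\le1,\qquad n\tau_1^2\asymp n\vee p^{2+2\delta},\qquad q=p^{-1+o(1)}.$$

Condition 3.4 covers both the priors in the theory of NSH and their default tuning, which has $\tau_0^2=1/n$. Condition 3.2 imposes their lower eigenvalue bound at size $3m$ in place of $m+|t|$. We do not need their upper eigenvalue or sub-Gaussian conditions. Our signal condition is weaker than theirs when $|t|\to\infty$, and slightly stronger when $|t|$ is bounded.

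Recall that $\rho_*=\min\{\sqrt{L/n},\,mb^2/L\}$.

**Theorem 3.5.** *Let $p,m,b,\tau_0,\tau_1,q$ be any sequences satisfying Conditions 3.1 and 3.4 and $\sqrt{L/n}\ll b\le1$. Suppose that $\rho\gg\rho_*$. Then, for all large $n$, there are $X$ and $\beta_0$ satisfying Conditions 3.2 and 3.3 such that*
$$\Pi(t)\xrightarrow{P}0,\qquad \Pi_S(t)\xrightarrow{P}1,\qquad \|\Pi-\Pi_S\|_{TV}\xrightarrow{P}1 .$$
*They can be chosen with $|t|\le3$, $|x_{ij}|\le3$, $|x_i\beta_0|\le6$, and all eigenvalues of $X_k'X_k/n$ in $[1/5,4]$ for $|k|\le3m$.*

**Theorem 3.6.** *Assume Conditions 3.1–3.4.*

*(a) $\Pi_S(t)\xrightarrow{P}1$.*

*(b) If also $m^2L^3=O(n)$ and $\rho\ll\rho_*$, then $\Pi(t)\xrightarrow{P}1$, and hence $\|\Pi-\Pi_S\|_{TV}\xrightarrow{P}0$.*

**Remark 1** (Relation to the conditions of NSH). NSH cap the model size at $m_n=(n/L)^{(1-d')/2}\wedge p$ for a fixed $d'>0$. For this cap, $m_n^2L^3=O(n)$ holds whenever $\log p=n^{o(1)}$, and in particular for polynomial $p$. With $m=m_n\to\infty$, the examples of Theorem 3.5 satisfy their design and signal conditions. Their sub-Gaussian condition holds with an absolute constant because $|x_i\beta_0|\le6$, and the failure occurs for every $\delta>0$.

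**Remark 2** (Two mechanisms). The two terms of $\rho_*$ have different origins. The random effect changes the link by an amount of order $\rho$. An inactive covariate can repair this change and gain order $n\rho^2$ in log marginal likelihood, against a penalty of order $L$.

The spike can also imitate an active covariate. A sparse eigenvalue bound allows every inactive column to have correlation of order $m^{-1/2}$ with it. The spike then reproduces a signal $b$ at a cost of order $mb^2/\rho$, which may be less than the penalty for including the covariate.

### 3.1 Comparisons with existing results

In linear regression, Narisetty and He (2014) require $n\tau_0^2\lambda_{\max}(X'X/n)\to0$, and Jiang and Sun (2019) treat more general spikes. Proposition 4.1 shows that the former condition does not suffice for logistic regression.

Biswas et al. (2022, Section 2.3) cite NSH for consistency of the continuous spike and slab posterior in logistic regression. Theorem 3.5 shows that the result of NSH cannot be read that way. This does not conflict with the simulations of Biswas et al., which concern other designs and finite runs.

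The sharpest selection results we know for logistic regression use point mass spikes, so the random effect does not arise in them. Lee et al. (2025) require $|t|^3L=o(n)$. Li and Lu (2026) require $|t|^2L=o(n)$ and $|t|^3=o(nL)$, with further regularity of the design. We know of no earlier threshold for the spike variance in (1).

Attenuation of a logistic link by a random effect is classical (Zeger et al. 1988), as is bias from misspecified random effects (Heagerty and Kurland 2001). Our proofs borrow two techniques. One is Maurey's sampling argument for extending sparse eigenvalue bounds to dense vectors, as in Oliveira (2016). The other is Gaussian concentration for a Lipschitz Taylor remainder, as in Katsevich (2023). We apply the latter on an $\ell_4\cap\ell_\infty$ ball of linear predictors and estimate only ratios of integrals.

## 4 Examples

### 4.1 An orthogonal design

**Proposition 4.1.** *Assume Conditions 3.1 and 3.4. Let $n$ and $p\le n/2$ be powers of two, and let $\sqrt{L/n}\ll\rho\ll1$. There is a $\pm1$ design with centered columns and $X'X=nI$ such that, for $\beta_0=(2,2,2,0,\dots,0)'$ and a constant $c>0$,*
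$$P\{\Pi(t)\le e^{-cn\rho^2}\}\to1,\qquad \Pi_S(t)\xrightarrow{P}1 .$$

The design is a replicated two-level factorial, and the exact posterior prefers to add the three-factor interaction of the active covariates. When $\tau_0^2=1/n$, the range of $\rho$ corresponds to $\sqrt{n\log n}\ll p\ll n$.

### 4.2 Pure noise covariates

When $\tau_0^2=1/n$ and $p\gg n$, we have $\rho\to\infty$. In the lymph data analysis of NSH, for instance, $\rho\approx30$.

Fix a finite set $\mathcal X=-\mathcal X$ spanning $\mathbb R^d$, on which each coordinate has mean square one. Let $n$ be an even multiple of $|\mathcal X|$, and let each point of $\mathcal X$ occur equally often as a row of the first $d$ columns. Fix $\beta_0\ne0$ supported on these columns. Draw the other columns independently and uniformly from the sign vectors with sum zero. With $\Phi$ the standard normal distribution function, define
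$$\Psi(\theta)=\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\{F(x\beta_0)\log\Phi(x\theta)+F(-x\beta_0)\log\Phi(-x\theta)\}.$$
This expected probit log-likelihood is strictly concave and has a unique maximizer $\theta^*\in\mathbb R^d$.

**Theorem 4.2.** *In this setting, assume Conditions 3.1 and 3.4, $m\ge d$ and $\rho\to\infty$. Then $\Pi_S(t)\xrightarrow{P}1$, and for each $k\subset\{1,\dots,d\}$,*
$$n^{-1}\log M(k)\xrightarrow{P}\max_{\mathrm{supp}(\theta)\subset k}\Psi(\theta).$$
*In particular, if $\theta^*$ is not supported on $t$, then $P\{\Pi(t)\le e^{-cn}\}\to1$ for some $c>0$.*

For example, take $\mathcal X=\{(z_1,z_2,z_3,z_1z_2z_3):z_i=\pm1\}$ and $\beta_0=(2,2,2,0)'$. The probit model on four covariates fits all the probabilities exactly, which gives
$$4\theta_4^*=\Phi^{-1}(F(6))-3\Phi^{-1}(F(2)).$$
This is negative because $F(6)<0.998<\Phi(3)$ and $F(2)>0.85>\Phi(1)$.

## 5 Conclusion

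The consistency theorem for Skinny Gibbs cannot be extended to the original posterior without a restriction on the total spike variance. Under Conditions 3.1–3.4 and $m^2\log^3p=O(n)$, the worst-case boundary for $p\tau_0^2$ has order $\rho_*$. We have not settled the case $p\tau_0^2\asymp\rho_*$, or whether the last dimension restriction can be dropped. Our results concern stationary distributions and give no information on mixing times.

## Supplementary materials

Symbols introduced in one part are local to it. We use three standard facts.

- **(F1)** If $g$ is a standard normal vector and $\varphi$ is $\sigma$-Lipschitz, then $\mathbb Ee^{\varphi(g)-\mathbb E\varphi(g)}\le e^{\sigma^2/2}$, and $P\{\varphi(g)>\mathbb E\varphi(g)+x\}\le e^{-x^2/(2\sigma^2)}$ for $x>0$ (Boucheron et al. 2013, Chapter 5).
- **(F2)** Integrating a log-concave function over some of its arguments preserves log-concavity (Prékopa 1973).
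- **(F3)** Under a density proportional to $e^{-U}$ with $\nabla^2U\succeq I$, every Lipschitz $\varphi$ satisfies $\mathrm{Var}\,\varphi\le\mathbb E\|\nabla\varphi\|^2$ (Brascamp and Lieb 1976).

### Part A: Proof of Theorem 3.6

We prove (b). By (2), the same proof gives (a) after setting $\xi=0$, $\rho=0$ and $\tau=\tau_1$ and deleting the terms involving $\tau_0$. In both cases the prior odds per covariate are $p^{-1+o(1)}$.

Put $\varepsilon=y-F(X\beta_0)$, $\|a\|_W^2=\sum_iw_ia_i^2$ and $\|a\|_4^4=\sum_iw_ia_i^4$. Since $|\psi'''|\le\psi''$, we have $e^{-|u|}\le\psi''(\eta+u)/\psi''(\eta)\le e^{|u|}$. Hence
$$\mathbb Ee^{a'\varepsilon}\le\exp\big(\tfrac12e^{\|a\|_\infty}\|a\|_W^2\big). \tag{3}$$
For the same reason, with $\Delta=X(\beta-\beta_0)$,
$$\ell(\beta)-\ell(\beta_0)=\varepsilon'\Delta-\tfrac12\|\Delta\|_W^2-r(\Delta),\qquad |\partial_ir(\Delta)|\le w_i\Delta_i^2\ \text{ if }|\Delta_i|\le1. \tag{4}$$
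Also $\|\beta_0\|^2\le1/\lambda$, because $\eta^2\psi''(\eta)\le1$. The variance $\tau^2$ is bounded away from zero and is at most $p^{O(1)}$.

Define $N=\min(n,m/\rho)$, so that $N=n$ in case (a), and let
$$Q(\gamma,\xi)=\|X(\gamma+\xi)\|_W^2+\|\xi\|^2/\tau_0^2 .$$

**Lemma A.1.** *There is a constant $C_0$ such that, with $h=C_0m/N$, every $2m$-sparse $\gamma$ and every $\xi$ satisfy*
$$N\|\gamma\|^2\le C_0Q(\gamma,\xi),\qquad\|X(\gamma+\xi)\|_\infty^2\le hQ(\gamma,\xi).$$

*Proof.* Let $\hat\xi$ be the average of $m$ independent vectors, each equal to $\|\xi\|_1\mathrm{sign}(\xi_j)e_j$ with probability $|\xi_j|/\|\xi\|_1$. Take $\hat\xi=0$ if $\xi=0$. Then $\mathbb E\hat\xi=\xi$, and $\gamma+\hat\xi$ is $3m$-sparse. Therefore
$$\lambda n\|\gamma+\xi\|^2\le\mathbb E\|X(\gamma+\hat\xi)\|_W^2\le\|X(\gamma+\xi)\|_W^2+n\|\xi\|_1^2/m .$$
As $\|\xi\|_1^2\le\rho\|\xi\|^2/\tau_0^2$, this gives $\lambda\|\gamma+\xi\|^2\le Q/N$. Moreover $\|\xi\|^2\le\tau_0^2Q\le Q/N$, which proves the first bound. The second follows from $\|X(\gamma+\xi)\|_\infty\le C(\sqrt{2m}\|\gamma\|+\|\xi\|_1)$ and $\rho\le m/N$. ∎

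The hypotheses of either part of the theorem give
$$Nb^2/L\to\infty,\qquad hmL\to0,\qquad h\sqrt{n/L}\to0. \tag{5}$$
The assumption $m^2L^3=O(n)$ is used only here, to get $\rho mL\to0$. Choose $\zeta\to0$ with $\zeta\gg\sqrt{hmL}+h\sqrt{n/L}+L^{-1/2}$.

**Step 1: The quadratic likelihood.** For $s\subset t$, put
$$K_s=\tau_0^2XX'+\tau^2X_sX_s',\qquad G_s=(W^{-1}+K_s)^{-1},\qquad V_s=W^{-1}-W^{-1}G_sW^{-1}.$$
Tilting $N(c,K_s)$ by $\exp(\varepsilon'\Delta-\frac12\|\Delta\|_W^2)$ gives $N(W^{-1}G_sc+V_s\varepsilon,\,V_s)$. The logarithm of the normalizing factor is $c'G_sW^{-1}\varepsilon-\frac12c'G_sc$, plus a term free of $c$. The ridge regression identity reads
$$c'G_sc=\min_{\mathrm{supp}(g)\subset s,\ \xi}\Big\{\|c+X(g+\xi)\|_W^2+\frac{\|g\|^2}{\tau^2}+\frac{\|\xi\|^2}{\tau_0^2}\Big\}, \tag{6}$$
and $c+X(g+\xi)=W^{-1}G_sc$ at the minimizer. By Lemma A.1,
$$V_s\preceq W^{-1},\qquad (V_s)_{ii}=\sup_{\mathrm{supp}(g)\subset s,\ \xi}\frac{\{x_i(g+\xi)\}^2}{Q(g,\xi)+\|g\|^2/\tau^2}\le h. \tag{7}$$

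Fix $k\ne t$ with $|k|\le m$. Let $s=k\cap t$, $A=k\setminus t$, $B=t\setminus k$, $J=A\cup B$ and $j=|J|\le2m$. At most $p^j$ models have a given value of $j$. For $v\in\mathbb R^J$, define
$$H=X_J'G_sX_J,\quad |v|_H^2=v'Hv,\quad a(v)=W^{-1}G_sX_Jv,\quad S=X_J'G_sW^{-1}\varepsilon .$$
Then $S'v=a(v)'\varepsilon$. By (6) and Lemma A.1,
$$N\|v\|^2\le C_0|v|_H^2,\qquad\|a(v)\|_W\le|v|_H,\qquad\|a(v)\|_\infty\le\sqrt h\,|v|_H. \tag{8}$$
Let $c_0=-X_s\beta_{0,s}$. Taking $g=\beta_{0,s}$ and $\xi=0$ in (6) shows that $c_0'G_sc_0=O(1)$. As in (8), the vector $a_0=W^{-1}G_sc_0$ has $\|a_0\|_W=O(1)$ and $\|a_0\|_\infty=O(\sqrt h)$.

**Step 2: A good event.** Let $\mathcal E$ be the event that
$$\|H^{-1/2}S\|\le6\sqrt{jL}\ \text{ for all }k,\qquad\|V_t\varepsilon\|_\infty\le\tfrac1{16},\qquad\|V_t\varepsilon\|_4^2\le\tfrac1{256}\zeta\sqrt L .$$
We claim that $P(\mathcal E)\to1$.

For $|v|_H=1$, apply (3) to $3\sqrt{jL}\,a(v)$, whose supremum norm is $o(1)$ by (5) and (8). This gives $P(S'v>3\sqrt{jL})\le p^{-4j}$ for large $n$. A $1/2$-net of the unit sphere with at most $5^j$ points and a union bound over $k$ prove the first assertion.

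By (7), each column $a$ of $V_t$ has $\|a\|_\infty\le h$ and $\|a\|_W^2\le h$. Applying (3) to $\pm a/(32h)$ gives $P(|a'\varepsilon|>1/16)\le2e^{-1/(1024h)}$, and $h\log n\to0$. Applying (3) to $\pm a/\sqrt h$ gives $\mathbb E(a'\varepsilon)^4=O(h^2)$. Thus $\mathbb E\|V_t\varepsilon\|_4^4=O(nh^2)=o(\zeta^2L)$, and the claim follows.

**Step 3: Expansion of the integrated likelihood.** Define
$$f(v)=\log\mathbb E\exp\{\varepsilon'\Delta-\tfrac12\|\Delta\|_W^2-r(\Delta)\},\qquad\Delta\sim N(c_0+X_Jv,K_s).$$
This function is concave by (F2).

**Lemma A.2.** *Fix $D>0$. On $\mathcal E$, uniformly in $k$ and in $|v|_H\le D\sqrt{jL}$,*
$$f(v)-f(0)=S'v-\tfrac12|v|_H^2+o(jL),$$
*with a nonrandom bound on the remainder.*

*Proof.* Let $\Gamma_v=N(a_0+a(v)+V_s\varepsilon,V_s)$. By Step 1,
$$f(v)-f(0)=S'v-\tfrac12|v|_H^2+O(|v|_H)+\log\frac{\mathbb E_{\Gamma_v}e^{-r}}{\mathbb E_{\Gamma_0}e^{-r}}. \tag{9}$$
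Set $\Lambda=\zeta\sqrt{jL}\ge1$ and $\kappa^2=\sqrt h/\Lambda$, and introduce the norm
$$[\Delta]=\max\{\|\Delta\|_\infty,\ \|\Delta\|_4/\sqrt\Lambda\}.$$
We have $\kappa^2jL\to0$ uniformly, and $h\le\kappa^2$. Since $\|a\|_4^2\le\|a\|_\infty\|a\|_W$,
$$\|a\|_W\le R\ \text{ and }\ \|a\|_\infty\le\sqrt hR\quad\Longrightarrow\quad[a]\le\kappa R. \tag{10}$$

*Localizing $\Gamma_v$.* Woodbury's identity gives $V_t\varepsilon-V_s\varepsilon=a(\hat v)$, where $\hat v_A=0$ and $\hat v_B=(\tau^{-2}I+H_{BB})^{-1}S_B$. As $|\hat v|_H^2\le S'\hat v$, we have $|\hat v|_H\le6\sqrt{jL}$. By (8) and (10), the mean of $\Gamma_v$ has norm at most $[V_t\varepsilon]+o(1)\le1/8$.

For standard normal $g$, (7) gives
$$\mathbb E\,[V_s^{1/2}g]\le\sqrt{2h\log(2n)}+(nh^2)^{1/4}/\sqrt\Lambda=o(1).$$
By (7) and (10), the map $g\mapsto[V_s^{1/2}g]$ is $\kappa$-Lipschitz. Hence (F1) gives
$$\Gamma_v([\Delta]>1/2)\le e^{-1/(32\kappa^2)} .$$

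*A Lipschitz remainder.* By (4), $r$ is $\Lambda$-Lipschitz for $\|\cdot\|_W$ on the convex set $\{[\Delta]\le1\}$. The function
$$\tilde r(\Delta)=\inf_{[\Delta']\le1}\{r(\Delta')+\Lambda\|\Delta-\Delta'\|_W\}$$
agrees with $r$ there and is $\Lambda$-Lipschitz everywhere. Let $T(v)=\mathbb E_{\Gamma_v}e^{-\tilde r}$. Because $\Gamma_v$ is $\Gamma_0$ translated by $a(v)$,
$$|\log T(v)-\log T(0)|\le\Lambda|v|_H=o(jL). \tag{11}$$
By (7), (F1) and Jensen's inequality, $\mathbb E_{\Gamma_v}e^{-2\tilde r}\le e^{2\Lambda^2}T(v)^2$. The Cauchy–Schwarz inequality now gives
$$\mathbb E_{\Gamma_v}\big(e^{-\tilde r}\,1\{[\Delta]>1/2\}\big)\le\alpha T(v),\qquad\alpha=e^{\Lambda^2-1/(64\kappa^2)}. \tag{12}$$
Since $\kappa^{-2}\gg jL\ge\Lambda^2$, the number $\alpha$ tends to zero faster than any power of $p$.

*Returning to $r$.* Let $\nu$ be the probability measure proportional to $e^{-r}\Gamma_v$. By (12),
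$$\nu(1/2<[\Delta]\le1)\le\frac{\alpha}{1-\alpha}\,\nu([\Delta]\le1/2).$$
Under $\nu$ we can write $\Delta=c_0+X_Jv+K_s^{1/2}g$, where the density of $g$ satisfies (F3) because the log-likelihood is concave. As a function of $g$, the norm $[\Delta]$ has Lipschitz constant at most $n^{1/4}\max_i(K_s)_{ii}^{1/2}\le p^{O(1)}$. Applying (F3) to $\min\{1,(2[\Delta]-1)_+\}$ yields
$$\nu([\Delta]\le1/2)\,\nu([\Delta]>1)\le p^{O(1)}\,\nu(1/2<[\Delta]\le1).$$
Thus $\nu([\Delta]>1)\to0$. Together with (12), this shows that $\mathbb E_{\Gamma_v}e^{-r}=(1+o(1))T(v)$. The lemma follows from (9) and (11). ∎

**Step 4: Summing over models.** With $\gamma_A$ and $\gamma_B$ distributed as $N(0,\tau^2I)$,
$$M(k)=e^{\ell(\beta_0)}\,\mathbb Ee^{f(\gamma_A,\,-\beta_{0,B})},\qquad M(t)=e^{\ell(\beta_0)}\,\mathbb Ee^{f(0,\ \gamma_B-\beta_{0,B})}.$$
In the second expectation, restrict to $\|\gamma_B-\beta_{0,B}\|_\infty\le1/n$. This set has prior probability at least $p^{-C_1|B|}$ for a constant $C_1$. On it the argument $v$ of $f$ satisfies $|v|_H\le\|X_Jv\|_W\le m/\sqrt n\le1$. Hence, on $\mathcal E$,
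$$M(t)\ge e^{\ell(\beta_0)+f(0)}\,p^{-C_1|B|-o(j)} .$$

Choose $D\ge48$ with $D^2/4\ge C_1+3$, and put $R=D\sqrt{jL}$. Lemma A.2 gives $f(v)-f(0)\le-R^2/4$ when $|v|_H=R$. By concavity the same bound holds when $|v|_H>R$. So on $\mathcal E$,
$$\frac{\Pi(k)}{\Pi(t)}\le p^{-j+(C_1+2)|B|+o(j)}\big(p^{-D^2j/4}+I_k\big), \tag{13}$$
where, with $v=(\gamma_A,-\beta_{0,B})$,
$$I_k=\mathbb E_{\gamma_A}\big(e^{S'v-|v|_H^2/2}\,1\{|v|_H\le R\}\big).$$

By (3), (8) and Fubini's theorem, $\mathbb E_yI_k\le p^{o(j)}P_{\gamma_A}(|v|_H\le R)$. The last event forces
$$\|\gamma_A\|^2+|B|b^2\le C_0D^2jL/N .$$
By (5), it is empty unless $|B|=o(j)$. In that case the volume of a Euclidean ball bounds its probability by $\{O(L)/(N\tau^2)\}^{|A|/2}$. Since $N\ge n/p$, the product $N\tau^2$ is at least of order $p^{1+2\delta}$. The probability is therefore at most $p^{-j/2}$ for large $n$.

The right side of (13) thus has expectation at most $p^{-3j/2+o(j)}$. Consequently
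$$\mathbb E_y\Big(1_{\mathcal E}\sum_{k\ne t}\frac{\Pi(k)}{\Pi(t)}\Big)\le\sum_{j\ge1}p^{-j/2+o(j)}\to0 .$$
This proves Theorem 3.6. ∎

### Part B: Proofs of Theorem 3.5 and Proposition 4.1

The statements about $\Pi_S$ follow from Theorem 3.6(a) once the design bounds are checked. These bounds give Condition 3.2 with $\lambda=\psi''(6)/5$. Splitting the sequence according to which term attains $\rho_*$, it suffices to treat $\rho\gg\sqrt{L/n}$ and $\rho\gg mb^2/L$ separately.

**Padding.** In each case we build a core matrix with $n_1\le n/2$ rows and $p_1\le p$ centered columns of squared norm $n$. The core contains the active covariates.

To complete the design, let $n_2=\lfloor(n-n_1)/2\rfloor$. By Hoeffding's inequality there is an $n_2\times(p-p_1)$ sign matrix whose distinct columns have inner products $O(\sqrt{nL})$. Stack it on its negative, multiply by $\sqrt{n/(2n_2)}$, and use the result as a second diagonal block. Add a zero row if needed.

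Since $m\sqrt{L/n}\to0$, Gershgorin's theorem shows that any $3m$ columns of this block have normalized Gram eigenvalues $1+o(1)$. For models inside the core, the block contributes a common factor to $M(k)$, which we omit.

**Case 1: $\rho\gg\sqrt{L/n}$.**

*The design.* Let $n_1\in(n/4,n/2]$ be a power of two, and put $\sigma^2=n/n_1$. Let $p_1$ be the largest power of two with $p_1\le p$ and $p_1\tau_0^2\le(L/n)^{1/4}$. Put
$$v=\sigma^2p_1\tau_0^2,\qquad G=\min(p_1,n_1/2),\qquad r=n_1/G .$$
Then $\sqrt{L/n}\ll v\ll1$, $G\to\infty$, and $r$ is even. Also $rv\le1$, since $rv$ equals $n\tau_0^2$ or $2v$.

Let $\mathcal H$ be the Hadamard matrix whose rows are indexed by $z\in\{\pm1\}^{\log_2G}$ and whose columns are all products of coordinates of $z$. List the columns $z_1,z_2,z_3,z_1z_2z_3$ first. Set
$$U=[\mathcal H,D_2\mathcal H,\dots,D_{p_1/G}\mathcal H],$$
where the $D_i$ are diagonal sign matrices. Then $UU'=p_1I$. If $G=p_1$, the columns of $U$ are orthogonal. Otherwise $G\asymp n$, and Hoeffding's inequality gives a choice of the $D_i$ for which distinct columns have inner products $O(\sqrt{nL})$.

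The core consists of $r/2$ copies of $\sigma U$ and $r/2$ copies of $-\sigma U$. Take $\beta_0=(2/\sigma)(1,1,1,0,\dots,0)'$. Its nonzero entries are at least one, and the design bounds in Theorem 3.5 hold.

For Proposition 4.1, take instead $n_1=n$, $\sigma=1$ and $p_1=G=p$, with no padding. Then $v=\rho$, and the argument below is unchanged.

*Reduction to four parameters.* Changing the sign of a row of $U$ only permutes the rows of the core. We may therefore assume that each row of $U$ begins with one of the orthogonal patterns
$$(1,1,1,1),\quad(-1,1,1,-1),\quad(1,-1,1,-1),\quad(1,1,-1,-1).$$
Label these $0,1,2,3$. Each occurs $G/4$ times. For $\gamma$ supported on $\{1,2,3,4\}$, let $a_i$ be the value of $\sigma U\gamma$ on pattern $i$. Model $t$ is the hyperplane $a_0=a_1+a_2+a_3$, and the true values are $\eta_0=6$ and $\eta_1=\eta_2=\eta_3=2$.

For each row of $U$, let $S$ count the successes among its positive copies plus the failures among its negative copies. These counts are independent, with law $\mathrm{Bin}(r,F(\eta_i))$ on pattern $i$. Since $\sigma U\xi\sim N(0,vI_G)$,
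$$\log\mathbb E_\xi e^{\ell(\gamma+\xi)}=\sum_{i=0}^3\ell_i(a_i),$$
where $\ell_i$ is the sum, over the rows of $U$ with pattern $i$, of
$$g_S(a)=\log\mathbb E_{u\sim N(0,v)}\exp\{S(a+u)-r\psi(a+u)\}.$$
By (F2) and differentiation, $-r/4\le g_S''\le0$.

*Bias of the score.* Let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{-V(u)}$, where
$$V(u)=u^2/(2v)-S(a+u)+r\psi(a+u).$$
Since $\langle V'\rangle=0$,
$$g_S'(a)=S-r\langle F(a+u)\rangle=\langle u\rangle/v. \tag{14}$$
Let $\eta\in\{2,6\}$ be the true value for the row, and let $a=\eta+xv$ with $0\le x\le1$. Put $w=\psi''(\eta)<1/9$ and $e=S-rF(a)$. Integration by parts and the monotonicity of $F$ give
$$\langle u^2\rangle/v\le1+e\langle u\rangle,\qquad\langle u^4\rangle/v\le3\langle u^2\rangle+e\langle u^3\rangle. \tag{15}$$
As $rv\le1$, we have $v\,\mathbb Ee^2\le w+o(1)$ and $v^2\,\mathbb Ee^4=O(1)$.

Write $Y=\mathbb E\langle u^2\rangle/v$. The first inequality in (15) gives $Y\le1+\sqrt Y/3$ for large $n$, so $Y\le1.4$. The second, with Hölder's inequality, gives $\mathbb E\langle u^4\rangle=O(v^2)$. In the other direction,
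$$1=\langle uV'\rangle^2\le\langle u^2\rangle\langle V'^2\rangle=\langle u^2\rangle\langle V''\rangle\le\langle u^2\rangle(1/v+r/4),$$
so $Y\ge0.8$.

Now expand $F$ to second order at $\eta$ in (14). Using $F''(\eta)=-w\tanh(\eta/2)$ and $\langle u\rangle=vg_S'(a)$, we obtain
$$(1+rvw)\,\mathbb Eg_S'(\eta+xv)=rvw\Big\{\frac Y2\tanh\frac\eta2-x+O(\sqrt v)\Big\}. \tag{16}$$
The term $\frac Y2\tanh(\eta/2)$ lies in $[0.3,0.7]$.

Regarding $S$ as a real variable, $\partial_Sg_S'(a)=\mathrm{Var}(u)/v\in[0,1]$ by (F3). Thus $\mathrm{Var}\,g_S'(a)\le r/4$, and $\ell_i'(a)$ differs from its mean by $O_P(\sqrt n)=o_P(nv)$. By (16), there is $c>0$ such that, with probability tending to one,
$$\ell_i'(\eta_i+v/4)\ge cnv,\qquad\ell_i'(\eta_i+3v/4)\le-cnv,\qquad i=0,1,2,3. \tag{17}$$

*Comparing the models.* By (17), $\sum_i\ell_i$ attains its maximum $\ell^*$ at a point that stays bounded. On the hyperplane $a_0=a_1+a_2+a_3$, either $a_i\le2+v/4$ for some $i\ge1$, or $a_0\ge6+3v/4$. By concavity, at every point of the hyperplane some $|\ell_i'(a_i)|$ is at least $cnv$. Since $|\ell_i''|\le n$, moving that coordinate gains at least $c^2nv^2/2$. Therefore
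$$M(t)\le\exp(\ell^*-c^2nv^2/2).$$
Integrating over a ball of radius $n^{-1/2}$ about the maximizer gives $M(t\cup\{4\})\ge\exp(\ell^*-O(L))$. Hence
$$\Pi(t)\le\frac{\Pi(t)}{\Pi(t\cup\{4\})}\le\exp\{-c^2nv^2/2+O(L)\}.$$
As $nv^2\gg L$, this settles Case 1 and proves Proposition 4.1.

**Case 2: $\rho\gg mb^2/L$.**

*The design.* Here $p/n\ge\rho\gg m/n$, so $m=o(p)$. Let $n_0=\lfloor n/8\rfloor$, and let $p'$ be the largest even integer less than $p$. Draw the rows of an $n_0\times p'$ matrix $R$ independently and uniformly from the sign vectors with sum zero.

The product of two distinct entries in a row has mean $-1/(p'-1)$. By Hoeffding's inequality and Gershgorin's theorem, some realization satisfies $R\mathbf 1=0$ and $\|R\theta\|^2=(1+o(1))n_0\|\theta\|^2$ for all $3m$-sparse $\theta$.

With $\omega^2=1/(4m)$ and $\sigma^2=n/(2n_0)$, let the core be
$$\sigma\begin{pmatrix}T\\-T\end{pmatrix},\qquad T=\begin{pmatrix}\mathbf 1_{n_0}&\omega\mathbf 1_{n_0}\mathbf 1_{p'}'\\0&\sqrt{1-\omega^2}\,R\end{pmatrix},$$
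and take $\beta_0=be_1$. For $\theta$ supported on the core, write $\alpha(\theta)=\theta_1+\omega\sum_{j>1}\theta_j$, and let $\theta_{-1}$ omit the first coordinate. If $\theta$ is $3m$-sparse, then
$$\|X\theta\|^2/n=\alpha(\theta)^2+(1-\omega^2+o(1))\|\theta_{-1}\|^2,\qquad|\alpha(\theta)-\theta_1|\le\|\theta_{-1}\| .$$
The stated eigenvalue bounds follow. The other design bounds hold because $\sigma\to2$.

*Comparing the models.* Under both $\emptyset$ and $\{1\}$, the Gaussian variable $\alpha=\alpha(\beta)$ is independent of $R\beta_{-1}$, because $R\mathbf 1=0$. The rows involving $R$ therefore contribute the same factor to both marginal likelihoods. The variance of $\alpha$ is $v_0=\tau_0^2(1+\omega^2p')\ge\rho/(5m)$ under $\emptyset$, and $v_0+\tau^2$ under $\{1\}$.

The remaining rows have likelihood
$$\mathcal L(\alpha)=F(\sigma\alpha)^S\{1-F(\sigma\alpha)\}^{2n_0-S},\qquad S\sim\mathrm{Bin}(2n_0,F(\sigma b)).$$
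With probability tending to one, $0<S<2n_0$. Under the density proportional to $\mathcal L$, the variable $F(\sigma\alpha)$ is then $\mathrm{Beta}(S,2n_0-S)$. This density therefore concentrates within $O_P(n^{-1/2})=o_P(b)$ of $b$. With probability tending to one, it gives $[-2b,2b]$ mass at least $1/2$.

Writing $\phi_v$ for the $N(0,v)$ density, we conclude that
$$\frac{\Pi(\{1\})}{\Pi(\emptyset)}=\frac q{1-q}\,\frac{\int\mathcal L\,\phi_{v_0+\tau^2}}{\int\mathcal L\,\phi_{v_0}}\le\frac{2q}{1-q}\,e^{2b^2/v_0}=p^{-1+o(1)},$$
because $2b^2/v_0\le10mb^2/\rho=o(L)$. This settles Case 2 and proves Theorem 3.5. ∎

### Part C: Proof of Theorem 4.2

**The design.** A uniform sign vector $z$ with sum zero can be generated by pairing the coordinates at random and giving each pair opposite random signs. Hence $\mathbb Ee^{a'z}\le e^{\|a\|^2}$. With probability tending to one, every noise column therefore has inner product $O(\sqrt{nL})$ with every other column. Condition 3.2 then holds, and Theorem 3.6(a) gives $\Pi_S(t)\xrightarrow{P}1$.

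We use the following fact (Vershynin 2018, Theorem 4.6.1). For $p$ independent, centered, isotropic and uniformly sub-Gaussian vectors in dimension $o(p)$, the sample second moment matrix converges to the identity in operator norm, in probability.

Here $p/n\ge\rho\to\infty$. The noise columns have covariance $\frac n{n-1}I$ on $\mathbf 1^\perp$, and the first $d$ columns contribute norm at most $dn/p$ to $XX'/p$. So there is $e_n\to0$ such that, with probability tending to one, $XX'/p$ has range $\mathbf 1^\perp$ and its eigenvalues there lie in $[1-e_n,1+e_n]$.

**Reduction.** Put $\sigma_i=2y_i-1$, let $g\sim N(0,I_n)$ have average $\bar g$, and define
$$T(\theta)=\mathbb E_g\prod_{i=1}^nF\{R\sigma_i(x_i\theta+g_i-\bar g)\}.$$
Comparing Gaussian densities on $\mathbf 1^\perp$ bounds $M(k)$ above and below by $e^{\pm o(n)}\mathbb E_\theta T(\theta)$. Here $R^2=(1\pm e_n)\rho\to\infty$ and $\theta\sim N(0,\tau^2R^{-2}I_k)$. Fix $\epsilon>0$.

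**Upper bound.** The variable $\bar g$ is independent of $g-\bar g\mathbf 1$. Also $\mathbb EF\{R(a+g_1)\}\to\Phi(a)$ uniformly in $a$. For large $n$ and all $\theta$, it follows that
$$T(\theta)P(|\bar g|\le\epsilon)\le\prod_i\mathbb EF\{R(\sigma_ix_i\theta+g_i+\epsilon)\}\le\prod_i\{\Phi(\sigma_ix_i\theta)+\epsilon\}.$$
The logarithms of these factors are bounded, and each depends on $i$ only through a point of the finite set $\mathcal X\times\{\pm1\}$. Their average thus converges in probability, uniformly in $\theta$, to the function $\Psi_\epsilon$ obtained from $\Psi$ by replacing $\Phi$ with $\Phi+\epsilon$.

As $\epsilon\downarrow0$, the supremum of $\Psi_\epsilon$ over model $k$ decreases to that of $\Psi$. To see this, view both as upper semicontinuous functions of $(\Phi(x\theta))_{x\in\mathcal X}$ on the compact closure of its range, and note that $\Psi_\epsilon\downarrow\Psi$ there.

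**Lower bound.** Let $\mathcal A$ be the event that $\sigma_i(x_i\theta+g_i)\ge2\epsilon$ for all $i$. Then
$$T(\theta)\ge F(R\epsilon)^n\,P(|\bar g|\le\epsilon\mid\mathcal A)\prod_i\Phi(\sigma_ix_i\theta-2\epsilon).$$
The first factor is $e^{-o(n)}$. Given $\mathcal A$, the $g_i$ are independent truncated normals. Their variances are at most one, and their means are $\sigma_i\chi(\sigma_ix_i\theta)$ for a continuous function $\chi$.

Uniformly on compact sets of $\theta$, the average of these means converges in probability to
$$\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\{F(x\beta_0)\chi(x\theta)-F(-x\beta_0)\chi(-x\theta)\},$$
which vanishes because $\mathcal X=-\mathcal X$. By Chebyshev's inequality, the conditional probability tends to one.

Finally, $1\le\tau^2/R^2\le p^{O(1)}$ for large $n$. Every fixed ball in model $k$ therefore has prior probability at least $p^{-O(1)}=e^{-o(n)}$. Integrate over a small ball about the maximizer of $\Psi$ in model $k$, and let its radius and $\epsilon$ tend to zero. This gives the matching lower bound.

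If $\theta^*$ is not supported on $t$, the limit for $\{1,\dots,d\}$ is strictly larger than the limit for $t$. The prior odds between these two models are $e^{o(n)}$, which proves the last assertion. ∎
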